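\documentclass[12pt]{extarticle}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}

\title{\bf Counting Critical Points for \\
Determinantal Point Processes \\ with Small Minors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We give a short proof of the formula of Friedman, Sturmfels and Zubkov
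for the number of critical points of the log-likelihood of a
determinantal point process. The minors of size at most three force the
support of a critical matrix to be an equivalence relation when the data
are generic. This accounts for the set partitions in the formula.
\end{abstract}

\section{Introduction}

A determinantal point process (DPP) draws a random subset $I$ of
$[n]=\{1,\ldots,n\}$ with probability $\det(\Theta_I)/Z$.
Here $\Theta=(\theta_{ij})$ is a positive-definite matrix, $\Theta_I$ is
its principal submatrix on $I$, and
$Z=\sum_I\det(\Theta_I)=\det(\Theta+{\rm Id}_n)$, with
$\det(\Theta_\emptyset)=1$. These distributions form the model
$\mathcal{M}_n$. From now on $\Theta$ is any complex symmetric matrix.
The principal minor map
$$ \phi(\Theta)\,=\,\bigl(\det(\Theta_I): I\subseteq[n]\bigr)
   \,\in\,\PP^{2^n-1} $$
parametrizes the Zariski closure $\cV_n$ of $\mathcal{M}_n$, which is an
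irreducible variety.

A data vector $u\in\CC^{2^n}$, with coordinate sum $|u|$, has an implicit
and a parametric log-likelihood:
\begin{equation}\label{eq:loglike}
 \ell_u(p)\,=\,\sum_{I\subseteq[n]}u_I\log(p_I/p_+)
 \qquad\text{and}\qquad
 L_u(\Theta)\,=\,\sum_{I\subseteq[n]}u_I\log\bigl(\det(\Theta_I)/Z\bigr),
\end{equation}
where $p_+=\sum_I p_I$. Thus $L_u=\ell_u\circ\phi$. Let $\cH$ be the
hypersurface $\{p_+\prod_I p_I=0\}$. As usual, critical points of
$\ell_u$ are taken on $\cX_n=(\cV_n)_{\rm reg}\setminus\cH$, and critical
points of $L_u$ on $\cU_n=\{\Theta:\phi(\Theta)\notin\cH\}$.
The \emph{ML degree} $\mu_n$ is the number of critical points of $\ell_u$
for generic $u$ \cite[Definition~1.5]{HuS}. By \emph{generic} we mean
outside a proper subvariety of $\CC^{2^n}$. Such a subvariety meets
$\RR^{2^n}$ in a proper subvariety, so generic real data are covered too.

Friedman, Sturmfels and Zubkov \cite[Theorem~3.1]{FSZ} expressed the number
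of critical points of $L_u$ in terms of $\mu_1,\ldots,\mu_n$, as a sum over
the set partitions of $[n]$. Their proof is the only one we know.
It splits $L_u$ into a sum on block-diagonal matrices, and then it takes
two further steps. The first step computes associated primes of a monomial
ideal, in order to show that the derivatives across blocks vanish.
This can already be shortened with the gradient formula of Brunel, Moitra,
Rigollet and Urschel \cite[Section~6.8]{BMRU}. The second step is an
induction which shows that no critical point was missed. It rests on the
assertion, made in \cite{FSZ} without proof, that every matrix with
connected support graph lies in a fiber of $\phi$ consisting of $2^{n-1}$
reduced points. The results in this direction involve cycles and paths of
arbitrary length. Engel and Schneider \cite{ES} describe the fibers by means
of chordless cycles, and \cite[Theorem~8]{BMRU} treats the differential,
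at positive-definite matrices, by induction on distance in the graph.

Our proof needs neither that assertion nor the induction. We show directly
that, for generic data, the relation $\theta_{ij}\neq0$ is transitive at
every critical point. After that, $\phi$ has to be inverted only at matrices
without zero entries, where the inverse is a formula. The associated primes
are replaced by a change of sign. The idea is visible in the smallest case.

\begin{example}[$n=3$]\label{ex:path}
Consider the matrices in $\cU_3$ with $\theta_{12}=0$ and
$\theta_{13}\theta_{23}\neq0$. They depend on five parameters.
At each of them, the Jacobian of the minors indexed by $1,2,3,13,23,123$
with respect to
$\theta_{11},\theta_{22},\theta_{33},\theta_{13},\theta_{23},\theta_{12}$
is triangular, with diagonal
$$ 1,\quad 1,\quad 1,\quad -2\theta_{13},\quad -2\theta_{23},\quad
   2\theta_{13}\theta_{23}. $$
So $\nabla L_u(\Theta)=0$ imposes six independent linear conditions on
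$u\in\CC^8$. The data that admit a critical point of this shape therefore
form a set of dimension at most $5+2<8$.
\end{example}

In Section~\ref{sec2} we carry out this count for all $n$.
Section~\ref{sec3} states the theorem and completes its proof. Both sections
use only basic facts on complex varieties, such as the constructibility
of images and the dimension of fibers. Section~\ref{sec4} is a supplement
on non-generic data, and the proof does not depend on it.

\section{Small Minors}\label{sec2}

We work in the chart $p_\emptyset=1$. If $p=\phi(\Theta)$ and $i,j,k$ are
distinct, then expanding the minors of size one, two and three gives
\begin{equation}\label{eq:small}
 \theta_{ii}=p_i,\qquad \theta_{ij}^2=q_{ij},\qquad
 2\,\theta_{ij}\theta_{jk}\theta_{ik}=q_{ijk},
\end{equation}
where $q_{ij}=p_ip_j-p_{ij}$ and
$q_{ijk}=p_{ijk}-p_ip_{jk}-p_jp_{ik}-p_kp_{ij}+2p_ip_jp_k$. We also have
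\begin{equation}\label{eq:signs}
 \phi(D\Theta D)=\phi(\Theta)\qquad
 \text{for all } D={\rm diag}(\pm1,\ldots,\pm1).
\end{equation}

Let $\cW_n$ be the dense open subset of $\cV_n$ on which $p_\emptyset$ and
all $q_{ij}$ are nonzero. Its preimage under $\phi$ consists of the matrices
whose off-diagonal entries are all nonzero. The following reconstruction is
that of Holtz and Sturmfels \cite[Remark~1 and proof of Theorem~6]{HoS}.
It also underlies the coordinates used for computations in
\cite[Section~4]{FSZ}.

\begin{lemma}\label{lem:lift}
Each $p\in\cW_n$ has exactly $2^{n-1}$ preimages under $\phi$. At each of
them, $\phi$ is locally biholomorphic onto $\cV_n$. In particular, $p$ is a
smooth point of $\cV_n$.
\end{lemma}

\begin{proof}
By (\ref{eq:small}), matrices with bounded principal minors have bounded
entries. So the image of $\phi$ is closed in our chart, in the Euclidean
topology. Being constructible, it is also Zariski closed. Hence every
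$p\in\cW_n$ has a preimage. Any preimage satisfies
$$ \theta_{ii}=p_i,\qquad
   \theta_{1j}=\pm\sqrt{q_{1j}}\quad(1<j),\qquad
   \theta_{jk}=\frac{q_{1jk}}{2\,\theta_{1j}\theta_{1k}}\quad(1<j<k), $$
and all $2^{n-1}$ choices of signs occur, by (\ref{eq:signs}).
The radicands are nonzero, so each choice defines a holomorphic map near
$p$. Its restriction to $\cV_n$ is a local inverse of $\phi$.
\end{proof}

The next lemma is a form of the standard dimension count for the likelihood
correspondence; compare \cite[Theorem~1.6]{HuS}. Note that differentials and
critical points are taken on $X$, not on $S$.

\begin{lemma}\label{lem:avoid}
Let $f_1,\ldots,f_m$ be nowhere vanishing regular functions on a smooth
variety $X$, and let $S\subseteq X$ be a locally closed subvariety. Suppose
that, at each point of $S$, the differentials $df_1,\ldots,df_m$ span a space
of dimension greater than $\dim S$. Then, for generic $u\in\CC^m$, no critical
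point of $\sum_a u_a\log f_a$ lies in $S$.
\end{lemma}

\begin{proof}
Consider the variety of pairs $(x,u)\in S\times\CC^m$ with
$\sum_a u_a\,df_a(x)/f_a(x)=0$. Its fiber over each $x\in S$ is a linear space
of dimension less than $m-\dim S$. So this variety has dimension less than
$m$, and its projection to $\CC^m$ lies in a proper subvariety.
\end{proof}

We now come to the main point.

\begin{proposition}\label{prop:trans}
For generic $u$, the support $\{(i,j):\theta_{ij}\neq0\}$ of every critical
point $\Theta$ of $L_u$ is an equivalence relation on $[n]$.
\end{proposition}

\begin{proof}
The support of a matrix in $\cU_n$ is symmetric, and it is reflexive because
the $1\times1$ minors are nonzero. Fix one of the finitely many supports that
are not transitive, say $\theta_{ij}\theta_{jk}\neq0$ and $\theta_{ik}=0$,
where $i,j,k$ are necessarily distinct. Let $S$ be the set of matrices in
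$\cU_n$ with this support. Its dimension is the number of nonzero entries
$\theta_{ab}$ with $a\leq b$.

We apply Lemma~\ref{lem:avoid} to $X=\cU_n$ and $f_I=\det(\Theta_I)/Z$.
Since $\det(\Theta_I)=f_I/f_\emptyset$, the span of the $df_I$ contains the
differential of every polynomial in the principal minors. At a point of $S$,
by (\ref{eq:small}), it therefore contains
$$ d\theta_{aa},\qquad
   d(\theta_{ab}^2)=2\,\theta_{ab}\,d\theta_{ab},\qquad
   d(\theta_{ij}\theta_{jk}\theta_{ik})
      =\theta_{ij}\theta_{jk}\,d\theta_{ik}. $$
So the span contains $d\theta_{ab}$ for every nonzero entry, and it contains
$d\theta_{ik}$ as well. Its dimension exceeds $\dim S$, and hence $S$ contains
no critical point when $u$ is generic.
\end{proof}

\section{Set Partitions}\label{sec3}

Let $\cP_n$ denote the set of partitions of $[n]$ into nonempty blocks.
For $\pi\in\cP_n$, we write $\Theta=\bigoplus_{B\in\pi}\Theta_B$ if
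$\theta_{ij}=0$ whenever $i$ and $j$ lie in different blocks. Each nonempty
$B\subseteq[n]$ carries a copy of the model $\mathcal{M}_{|B|}$, with the
\emph{marginal data} $u^B$ given by
$$ u^B_J\,\,=\sum_{I\,:\,I\cap B=J}u_I\qquad\text{for } J\subseteq B. $$
Here is \cite[Theorem~3.1]{FSZ}, with its reduction to submodels spelled out.

\begin{theorem}[Friedman--Sturmfels--Zubkov]\label{thm:main}
The critical points of $L_u$ are obtained from the likelihood equations of
the models $\mathcal{M}_r$, $r\leq n$, as follows.
\begin{enumerate}
\item[\rm(a)] For any $u$ and any $\pi\in\cP_n$, the matrix
$\bigoplus_{B\in\pi}\Theta_B$ is a critical point of $L_u$ if and only if each
$\Theta_B$ is a critical point of $L_{u^B}$.
\item[\rm(b)] For generic $u$, the critical points of $L_u$ are exactly the
matrices $\bigoplus_{B\in\pi}\Theta_B$, with $\pi\in\cP_n$, such that each
$\phi(\Theta_B)$ is a critical point of $\ell_{u^B}$. These blocks $\Theta_B$
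have no zero entries, and the number of complex critical points of $L_u$ is
\begin{equation}\label{eq:count}
 \sum_{\pi\in\cP_n}\,\prod_{B\in\pi}2^{|B|-1}\mu_{|B|}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{example}[$n=3$]
There are eight graphs on three labeled vertices.
Proposition~\ref{prop:trans} rules out the three with exactly two edges.
With the values $\mu_1=\mu_2=1$ and $\mu_3=13$ recorded in \cite{FSZ}, the
empty graph supports one critical point, each single edge supports two, and
the triangle supports $52$. The total is $59$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $\Theta=\bigoplus_{B\in\pi}\Theta_B$. Then
$\det(\Theta_I)=\prod_B\det(\Theta_{I\cap B})$ and
$Z(\Theta)=\prod_B Z(\Theta_B)$. So $\Theta\in\cU_n$ if and only if
$\Theta_B\in\cU_{|B|}$ for all $B$. Since $|u^B|=|u|$, taking logarithms gives
$L_u(\Theta)=\sum_B L_{u^B}(\Theta_B)$, as in \cite{FSZ}. Thus $L_u$ and
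$L_{u^B}$ have the same partial derivatives with respect to the entries in
block $B$.

The remaining partial derivatives vanish by symmetry; the sign change we use
appears in \cite[Lemma~19]{BMRU}. Let $i\in B$ and $j\notin B$, and let $E$
have ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. Let $D$ be
diagonal, with entries $-1$ on $B$ and $+1$ off $B$. Then
$D(\Theta+tE)D=\Theta-tE$. By (\ref{eq:signs}), the function
$t\mapsto\phi(\Theta+tE)$ is even. Hence $\partial L_u/\partial\theta_{ij}$
is zero at $\Theta$.

\smallskip

(b) We first treat a single block, of size $r$, with generic data
$v\in\CC^{2^r}$. The functions $p_I/p_+$ embed $\cX_r$ in affine space, so
their differentials span each cotangent space of $\cX_r$. The subvariety
$S=\cX_r\setminus\cW_r$ has smaller dimension than $\cX_r$. By
Lemma~\ref{lem:avoid}, all $\mu_r$ critical points of $\ell_v$ lie in $\cW_r$.
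By Lemma~\ref{lem:lift}, they have $2^{r-1}\mu_r$ preimages, and these are
exactly the critical points of $L_v=\ell_v\circ\phi$ without zero entries.

Each of the finitely many linear maps $u\mapsto u^B$ is surjective. So, for
generic $u$, the previous paragraph applies to all $u^B$ at once.
By Proposition~\ref{prop:trans}, every critical point of $L_u$ is a direct sum
of blocks without zero entries, for a unique $\pi\in\cP_n$. By (a), such a sum
is critical if and only if each block $\Theta_B$ is one of the
$2^{|B|-1}\mu_{|B|}$ matrices just found. Multiplying over $B\in\pi$ and adding
over $\pi$ gives (\ref{eq:count}).
\end{proof}

\section{Special Data}\label{sec4}

For special $u$, the support of a critical point need not be transitive.

\begin{example}[$n=3$]
Take $\Theta$ as in Example~\ref{ex:path}, and order the subsets as
$\emptyset,1,2,3,12,13,23,123$. The two-dimensional space of data for which
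$\Theta$ is critical is spanned by the vector $p$ of principal minors and by
$w=(1,-1,-1,0,1,0,0,0)$. Indeed, $dL_p=\sum_I d\det(\Theta_I)-dZ=0$ at
$\Theta$, and $L_w=\log\bigl(1-\theta_{12}^2/(\theta_{11}\theta_{22})\bigr)$
is critical wherever $\theta_{12}=0$. The data in \cite[Example~3.4]{FSZ} are
$u=p+w$ with $p=(1,2,4,7,8,10,19,22)$. This explains the zero entry observed
there.
\end{example}

Even for such data, the parametric equations in Theorem~\ref{thm:main}(a) can
be traded for implicit ones. We remove the zeros of a matrix by shifting and
inverting it, a device of Hartfiel and Loewy \cite{HL}. The resulting symmetry
of $\cV_n$ is an instance of the one in \cite[Theorem~12]{HoS}.

\begin{proposition}
Let $u$ be arbitrary, let $\Theta\in\cU_n$, and let $\pi$ be the partition of
$[n]$ into the connected components of the support graph of $\Theta$. Then
$\Theta$ is a critical point of $L_u$ if and only if $\phi(\Theta_B)$ is a
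critical point of $\ell_{u^B}$ for all $B\in\pi$.
\end{proposition}

\begin{proof}
By Theorem~\ref{thm:main}(a), we may assume that the graph is connected.
It then suffices to show that $\phi$ is locally biholomorphic onto $\cV_n$ at
$\Theta$. Let $\Lambda={\rm diag}(\lambda_1,\ldots,\lambda_n)$. For $i\neq j$,
choose a shortest path $P$ from $i$ to $j$. The submatrix $\Theta_P$ is
tridiagonal when ordered along $P$. So, in the $(i,j)$ cofactor of
$\Theta+\Lambda$, the coefficient of the monomial $\prod_{k\notin P}\lambda_k$
is, up to sign, the product of the entries on the edges of $P$. This is
nonzero. We can therefore fix $\Lambda$ such that $(\Theta+\Lambda)^{-1}$
exists and all its off-diagonal entries are nonzero.

The map $\tau(A)=(A+\Lambda)^{-1}$ is locally biholomorphic at $\Theta$.
The principal minors of $A+\Lambda$ arise from those of $A$ by a unitriangular
linear map, and Jacobi's identity says that
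$\det((M^{-1})_I)=\det(M_{[n]\setminus I})/\det(M)$. Hence
$\phi\circ\tau=g\circ\phi$ for a linear automorphism $g$ of $\PP^{2^n-1}$.
Taking closures of images gives $g(\cV_n)=\cV_n$. Now apply
Lemma~\ref{lem:lift} at $\tau(\Theta)$ and use
$\phi=g^{-1}\circ\phi\circ\tau$.
\end{proof}

\end{document}
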